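# Iterate averaging cannot beat saturation in temporal-difference learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In least squares, geometric averaging of SGD iterates acts like ridge regression. Its rate therefore stops improving at source exponent $r=1$, a limit that tail averaging removes. We show that for on-policy temporal-difference (TD) learning with kernel features, no prescribed averaging scheme removes it. The lower bound holds for every positive discount and covers stepsize schedules, momentum, replay, target networks and spectral filters. Geometric averaging attains it. More generally, TD saturates at exactly one plus the smoothness of the dynamics. The obstruction is algorithmic: freezing the target and resetting the weights once gives the minimax rate for every $r\ge1$.

## 1 Introduction

Averaging the iterates of stochastic gradient descent (SGD) is a classical way to reduce their variance. Neu and Rosasco (2018) showed that it can also regularize: in least squares, geometrically decaying weights reproduce ridge regression. Wu et al. (2020) extended this to other optimizers. Ridge regression, however, *saturates*. Its rate does not improve once the smoothness $r$ of the target exceeds $1$ (Li et al., 2023). For SGD the remedy is a change of weights, since tail averaging exploits any amount of smoothness (Mücke et al., 2019).

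Neu and Rosasco asked how far regularization by averaging extends to temporal-difference (TD) learning. In finite dimensions, averaged TD has been studied extensively (Bhandari et al., 2018; Lakshminarayanan and Szepesvári, 2018; Kobeissi and Berthier, 2026). For kernel features, Duan et al. (2024) proved that regularized least-squares TD is minimax optimal over a ball of the feature space, which is the case $r=1/2$. The closest work is that of Berthier et al. (2022). They obtain the rate $n^{-2r/(2r+1)}$, up to logarithms, for averaged and regularized kernel TD with $r\le1$ and no assumption on eigenvalue decay. By analogy with least squares, one would expect better weights to lift the restriction $r\le1$.

We prove that they cannot. For eigenvalues decaying as $j^{-\alpha}$, three broad families of TD methods have worst-case error at least of order $n^{-2\alpha/(2\alpha+1)}$, even when the value function is the leading eigenfunction of the kernel. Geometric averaging attains this rate without logarithmic factors. If the dynamics have smoothness $\rho$, the saturation point moves from $1$ to exactly $1+\rho$. To our knowledge, these are the first saturation lower bounds for TD.

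The cause is that early bootstrap targets are wrong, and they leave an error in directions that are learned slowly. Removing that error means fitting the noise in those directions. Related effects are known in deep reinforcement learning, where they motivate resets and distillation into fresh networks (Igl et al., 2021; Lyle et al., 2022; Nikishin et al., 2022). In our setting, one reset with a frozen target provably restores the minimax rate.

Section 2 defines the methods, and Section 3 isolates the obstruction. Section 4 states and discusses the results. Section 5 proves the main lower bound, and the appendices contain the remaining proofs.

**Notation.** $\mathcal H$ is a separable real Hilbert space, $(u\otimes v)w=\langle v,w\rangle u$, and $\|v\|_S^2=\langle v,Sv\rangle$. Operator norms are spectral unless marked HS (Hilbert–Schmidt). Divided differences are written $R[a,b]$ and $R[a,b,c]$, so that $R[a,b]=(R(a)-R(b))/(a-b)$ and $R[a,a]=R'(a)$. The constants $c,C$ and those hidden in $\lesssim$ depend only on the parameters $\alpha,r,\rho,\gamma$ introduced below.

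## 2 Preliminaries

Consider a Markov reward process with stationary distribution $\mu$, discount $\gamma\in(0,1)$ and value function $V$. States have features $\phi(s)\in\mathcal H$ with $\|\phi(s)\|\le1$. We write $w(s)=\langle w,\phi(s)\rangle$ and suppose that $V(s)=w^*(s)$ for some $w^*\in\mathcal H$.

The data are $n$ independent transitions $(s_j,y_j,s_j')$, with $s_j\sim\mu$ and reward $y_j$. Put $x=\phi(s)$, $x'=\phi(s')$ and $\Sigma=\mathbb E[x\otimes x]$. After restricting $\mathcal H$, we may assume that $\Sigma$ is injective. The error of $w$ is
$$\Delta(w)=\mathbb E\,(w(s)-V(s))^2=\|w-w^*\|_\Sigma^2 .$$
The residual $\varepsilon=y+\gamma V(s')-V(s)$ satisfies $\mathbb E[\varepsilon\mid s]=0$.

Since $x$ and $x'$ have the same law, $\mathbb E[x\otimes x']=\Sigma^{1/2}Q\Sigma^{1/2}$ for an operator with $\|Q\|\le1$. This $Q$ is the transition operator expressed in the eigenfunctions of the kernel. Define
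$$A=\Sigma^{1/2}(I-\gamma Q)\Sigma^{1/2},\qquad T=\Sigma(I-\gamma Q),$$
so that $\Sigma^{1/2}A=T\Sigma^{1/2}$. As in Tsitsiklis and Van Roy (1997),
$$\langle v,Av\rangle\ge(1-\gamma)\|v\|_\Sigma^2,\qquad|\langle u,Av\rangle|\le2\|u\|_\Sigma\|v\|_\Sigma. \tag{1}$$

The TD direction for weights $w$ and target weights $u$ is
$$g_j(w,u)=\big(y_j+\gamma u(s_j')-w(s_j)\big)x_j,$$
and $\mathbb E\,g_j(w,w)=A(w^*-w)$. Plain TD is the recursion
$$w_0=0,\qquad w_t=w_{t-1}+\eta\,g_t(w_{t-1},w_{t-1}). \tag{2}$$
Set $\lambda=1/(\eta n)$. The *geometric average* is $\sum_{t=0}^na_tw_t$ with normalized weights $a_t\propto(1-\eta\lambda)^t$. The *tail average* uses uniform weights on $n/2\le t\le n$.

Our lower bound concerns three families of estimators $\hat w$. Their coefficients may depend on $n$ and on the process, but not on the sample.

**Streaming methods.** For $t=1,\dots,n$, compute $\hat g_t=g_t(v_t,v_t)$, where $v_t$ is a real linear combination of $\hat g_1,\dots,\hat g_{t-1}$. Output a real linear combination of $\hat g_1,\dots,\hat g_n$. This includes arbitrary stepsizes, minibatches, momentum, weight decay, restarts and signed averaging weights.

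**Replay methods.** Start at $w_0=0$ and take any finite number of steps
$$w_t=w_{t-1}+\sum_{j=1}^n\eta_{tj}\,g_j(w_{t-1},u_t),\qquad\eta_{tj}\ge0,\quad\sum_j\eta_{tj}\le1,$$
where $u_t$ is a convex combination of $w_0,\dots,w_{t-1}$. Output a convex combination $\sum_ta_tw_t$. This includes multiple passes, full batches, and delayed or averaged target networks.

**Spectral methods.** Output $p(\hat A)\hat b$, where
$$\hat A=\frac1n\sum_jx_j\otimes(x_j-\gamma x_j'),\qquad\hat b=\frac1n\sum_jy_jx_j,$$
and $p$ is analytic near the spectrum of $\hat A$ and real on the real axis. This includes regularized least-squares TD, iterated Tikhonov regularization and early stopping.

## 3 Bootstrapping leaves a rough error in expectation

Any bounded function $V$ becomes the value function if the rewards are
$$y=V(s)-\gamma V(s')+\varepsilon,\qquad\varepsilon\text{ a uniform sign independent of }(s,s'). \tag{3}$$
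With such rewards, a streaming method pays variance for each direction that it learns.

**Proposition 1.** *Assume (3), and let $(f_i)$ be orthonormal vectors with $\Sigma f_i=Af_i=k_if_i$. For every streaming method there is a real polynomial $R$ such that $\mathbb E\hat w-w^*=-R(A)w^*$ and*
$$\mathbb E\Delta(\hat w)\ge\|R(A)w^*\|_\Sigma^2+\frac1n\sum_i\big(1-R(k_i)\big)^2 .$$

*Proof.* Write $\hat g_t=Aw^*+\xi_t-Av_t$, where $(\xi_t)$ is a martingale difference sequence. By induction, $\hat w=\sum_jp_j(A)(Aw^*+\xi_j)$ for real polynomials $p_j$. With $R(z)=1-z\sum_jp_j(z)$, we get the stated mean and
$$\mathbb E\Delta(\hat w)=\|R(A)w^*\|_\Sigma^2+\sum_j\mathbb E\|p_j(A)\xi_j\|_\Sigma^2 .$$
The vector $\xi_j$ is $\varepsilon_jx_j$ plus a function of $(s_j,s_j')$ and the past, and these two parts are uncorrelated. Hence
$$\mathbb E\|p_j(A)\xi_j\|_\Sigma^2\ge\|\Sigma^{1/2}p_j(A)\Sigma^{1/2}\|_{\rm HS}^2\ge\sum_ik_i^2p_j(k_i)^2 .$$
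Sum over $j$ and apply Cauchy–Schwarz. ∎

When $\gamma=0$, a direction containing no signal contributes no bias, so it need not be learned. The following process shows that this fails for $\gamma>0$.

**The example.** Fix an integer $d\ge1$ and numbers $\kappa,\theta,V_\star\in(0,1]$. There is an idle state $o$, a payoff state $\star$, and start states $1,\dots,d$. Let $f_0,\dots,f_d$ be orthonormal, and use the rewards (3).

| State | $\mu$ | $\phi$ | $V$ | Next state (probability) |
|---|---|---|---|---|
| $o$ | $1/2$ | $0$ | $0$ | each $i$ ($\frac1{2d}$), $\star$ ($\frac{1-\theta}2$), $o$ ($\frac\theta2$) |
| $i$ | $1/(4d)$ | $\sqrt\kappa f_i$ | $0$ | $\star$ ($\theta$), $o$ ($1-\theta$) |
| $\star$ | $1/4$ | $f_0$ | $V_\star$ | $o$ ($1$) |

The distribution $\mu$ is stationary, and $w^*=V_\star f_0$. Entering $\star$ has a cost that the subsequent payoff exactly offsets. The covariance has eigenvalue $k_0=1/4$ on $f_0$ and eigenvalue $k=\kappa/(4d)$ on $f_1,\dots,f_d$. Also,
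$$Q=\frac\theta{\sqrt d}\sum_{i=1}^df_i\otimes f_0 .$$

**Proposition 2.** *For every polynomial $R$, the vector $-R(A)w^*$ has value $-V_\star R(k_0)$ at $\star$ and value $\gamma\theta V_\star k\,R[k_0,k]$ at each start state.*

*Proof.* We have $Af_i=kf_i$ for $i\ge1$, and $Af_0=k_0f_0-\gamma\theta k\kappa^{-1/2}\sum_{i\ge1}f_i$. Induction on monomials gives
$$R(A)f_0=R(k_0)f_0-\gamma\theta k\kappa^{-1/2}R[k_0,k]\sum_{i\ge1}f_i .$$
Take inner products with the features. ∎

A method that learns $\star$ and leaves the start states alone has $R(k_0)\approx0$ and $R(k)\approx1$. Its bias at the start states is then of order $\theta k$, although their values were correct at initialization. No choice of $R$ avoids this conflict. Indeed, $1=R(a)+(b-a)R[a,b]+(1-R(b))$, so
$$R(a)^2+R[a,b]^2+(1-R(b))^2\ge\tfrac13\qquad\text{for all }a,b\in[0,1]. \tag{4}$$

## 4 Main result: the exact saturation point

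Fix $\alpha>1$, $r\ge1$ and $\rho\ge0$. The first two assumptions are the usual noise, capacity and source conditions of kernel regression.

**Assumption 1.** $\mathbb E[\varepsilon^2\mid s]\le1$, and the $j$-th largest eigenvalue of $\Sigma$ is at most $j^{-\alpha}$.

**Assumption 2.** $w^*=\Sigma^{r-1/2}w^\circ$ with $\|w^\circ\|\le1$.

The third measures the smoothness of the dynamics on the same scale.

**Assumption 3.** $Q=\Sigma^\rho Q^\circ$ with $\|Q^\circ\|\le1$.

Every process satisfies Assumption 3 with $\rho=0$. Let $\mathcal P(\alpha,r,\rho)$ be the class of processes satisfying all three, and put
$$\psi_n(q)=n^{-2q\alpha/(2q\alpha+1)} .$$
The minimax rate for regression is $\psi_n(r)$ (Blanchard and Mücke, 2018).

**Theorem 3.** *For every $n\ge256$ there is a finite-state process in $\mathcal P(\alpha,r,\rho)$, with $w^*$ a leading eigenvector of $\Sigma$, on which every streaming, replay or spectral method satisfies*
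$$\mathbb E\Delta(\hat w)\ge c\,\psi_n(1+\rho).$$

The next theorem shows that this bound is attained, and how to get past it. Let $\eta_0=(1-\gamma)/4$ and $\eta(q)=\eta_0\,n^{\alpha/(2q\alpha+1)-1}$.

**Theorem 4.** *The following hold for every process in $\mathcal P(\alpha,r,\rho)$ and every $n\ge2$.*

1. *The geometric average of (2) with stepsize $\eta(1)$ has $\mathbb E\Delta\le C\psi_n(1)$.*
2. *For $q=\min\{r,1+\rho\}$, the tail average of (2) with stepsize $\eta(q)$ has $\mathbb E\Delta\le C\psi_n(q)$.*
3. *Let $u$ be the geometric average of (2) with stepsize $\eta_0/\sqrt n$. Reset $w_0=0$ and run $w_t=w_{t-1}+\eta(r)\,g_{n+t}(w_{t-1},u)$ on $n$ further transitions. The tail average of this second run has $\mathbb E\Delta\le C\psi_n(r)$.*

Theorem 3 is proved in Section 5 and Theorem 4 in Appendix A.

### 4.1 Discussion

**How far can geometric averaging be improved?** Without smoothness of the dynamics, its worst-case error can be improved only by a constant factor within the three families. This holds for every $r\ge1$. Letting $\alpha\downarrow1$ also shows that, for these methods, no source condition improves the exponent $2/3$ that Berthier et al. (2022) reach at $r=1$.

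**Optimal rates.** No estimator beats $\psi_n(r)$ over $\mathcal P(\alpha,r,\rho)$, by the usual argument. In the example, take $\theta=V_\star=0$, $\kappa=d(d+1)^{-\alpha}$, standard Gaussian $\varepsilon$ and $V(i)=\pm k^r$. Flipping one sign changes the law of the sample by at most $nk^{2r}/d$ in Kullback–Leibler divergence. Assouad's lemma with $d=\lceil n^{1/(2r\alpha+1)}\rceil$ then gives error $\gtrsim\psi_n(r)$.

Thus the minimax rate is $\psi_n(r)$, whereas the best rate of streaming or replay methods is $\psi_n(\min\{r,1+\rho\})$.

**Is the tabular example special?** A fixed, rapidly mixing chain with a standard kernel behaves in the same way, even when the mean reward is as smooth as the value function.

**Proposition 5.** *There is one process in $\mathcal P(\alpha,r,\rho)$ on the circle with the following properties. Its features are those of the mean-zero periodic Sobolev space of order $\alpha/2$. Its transition density relative to the uniform law is at least $1/2$. Its value function and mean reward are trigonometric polynomials of degree one. For every $n\ge3$, every streaming method satisfies*
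$$\mathbb E\Delta(\hat w)\ge c\,\psi_n(1+\rho)/\log^2n .$$

The proof is in Appendix B. For $\alpha=2$ and $\rho=0$, streaming methods cannot beat $n^{-4/5}$ on this process, up to logarithms. The process satisfies every source condition after its rewards are rescaled, so one reset gives $O(n^{-1+\delta})$ for any chosen $\delta>0$.

**Why one plus $\rho$?** The source condition refers to $\Sigma$, but TD applies functions of $A$. The comparison (1) transfers smoothness from one operator to the other only up to a fixed order. A similar restriction is familiar from regularization in Hilbert scales (Engl et al., 1996). Theorem 3 shows that here it is a property of the algorithms, which no sharper analysis can remove.

**Why does one reset suffice?** The first run is deliberately undersmoothed, as in plug-in estimation (Goldstein and Messer, 1992). Its total error is suboptimal, but its mean squared error in each fixed direction is $O(1/n)$. The second run is a regression that passes only $O(\lambda^{-1/\alpha})$ effective directions of this error to the output. Neither ingredient works alone: resetting without a separate target is a streaming method, and freezing the target without resetting is a replay method.

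**Open questions.** The lower bound does not cover coefficients chosen from the sample, or methods that first project onto principal components of $\Sigma$. It would be useful to know which adaptive rules escape it. We have also not treated sampling along a single trajectory or eligibility traces, and we have not optimized the dependence on $1-\gamma$.

## 5 The proof of Theorem 3

Use the example of Section 3 with
$$d=\big\lceil n^{1/(2\alpha(1+\rho)+1)}\big\rceil,\qquad\kappa=d(d+1)^{-\alpha},\qquad\theta=k^\rho,\qquad V_\star=4^{1/2-r}.$$
Then $k=(d+1)^{-\alpha}/4$, $w^*=\Sigma^{r-1/2}f_0$ and $\|\Sigma^{-\rho}Q\|=1$, so all three assumptions hold. Since $d\le\lceil n^{1/3}\rceil$ and $n\ge256$, we have $d^2\le n$ and $32d\le n$. Put
$$L=\min\big\{(\gamma\theta V_\star k)^2,\;d/n\big\}.$$
Our choice of $d$ gives $L\gtrsim\psi_n(1+\rho)$. We show that $\mathbb E\Delta(\hat w)\gtrsim L$ for each family. Below, $\mathbb E_s$ denotes expectation given $s_1,\dots,s_n$.

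### 5.1 Streaming methods

By Propositions 1 and 2 and inequality (4),
$$\mathbb E\Delta(\hat w)\ge\frac{V_\star^2}4R(k_0)^2+\frac{(\gamma\theta V_\star k)^2}4R[k_0,k]^2+\frac dn(1-R(k))^2\ge\frac L{12}.$$

### 5.2 Spectral methods

Let $n_\star$ and $n_i$ count the sampled transitions out of $\star$ and $i$, and let $m_i$ count those from $i$ to $\star$. Put $\hat k_0=n_\star/n$ and $\hat k_i=\kappa n_i/n$. Then
$$\hat Af_i=\hat k_if_i\quad(i\ge1),\qquad\hat Af_0=\hat k_0f_0-\frac{\gamma\sqrt\kappa}n\sum_{i\ge1}m_if_i .$$
With $R(z)=1-zp(z)$,
$$\hat w-w^*=-R(\hat A)w^*+\frac1n\sum_j\varepsilon_j\,p(\hat A)x_j .$$
The calculation in Proposition 2 applies to $\hat A$, and extends to analytic $R$ by Hermite interpolation. Since $\mathbb E_sm_i=\theta n_i$, the conditional mean error is $-V_\star R(\hat k_0)$ at $\star$ and $\gamma\theta V_\star\hat k_iR[\hat k_0,\hat k_i]$ at $i$.

Each $\varepsilon_j$ with $s_j=i$ enters $\hat w(i)$ with coefficient $(1-R(\hat k_i))/n_i$. Bessel's inequality and (4) give
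$$
\begin{aligned}
\mathbb E_s\Delta(\hat w)&\ge\frac1{4d}\sum_{i:\,n_i>0}\Big(V_\star^2R(\hat k_0)^2+(\gamma\theta V_\star\hat k_i)^2R[\hat k_0,\hat k_i]^2+\frac{(1-R(\hat k_i))^2}{n_i}\Big)\\
&\ge\frac1{12d}\sum_{i:\,n_i>0}\min\big\{(\gamma\theta V_\star\hat k_i)^2,\;1/n_i\big\}.
\end{aligned}
$$
The count $n_i$ is binomial with mean $n/(4d)\ge8$. By Chebyshev's inequality, it lies between $1/2$ and $3/2$ times its mean with probability at least $1/2$. On that event the minimum is at least $L/4$. Hence $\mathbb E\Delta(\hat w)\ge L/96$.

### 5.3 Replay methods

Reused samples destroy the martingale structure, and separate targets destroy the representation by a function of $A$. We use positivity instead.

Let $\eta_t(s)=\sum_{j:s_j=s}\eta_{tj}$. The values evolve as
$$
\begin{aligned}
w_t(\star)&=(1-\eta_t(\star))\,w_{t-1}(\star)+\sum_{j:s_j=\star}\eta_{tj}(V_\star+\varepsilon_j),\\
w_t(i)&=(1-\kappa\eta_t(i))\,w_{t-1}(i)+\kappa\sum_{j:s_j=i}\eta_{tj}\Big(\varepsilon_j-\gamma\,\mathbb 1\{s_j'=\star\}\,(V_\star-u_t(\star))\Big).
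\end{aligned}
$$
Define the nonincreasing products
$$\Pi_t=\prod_{l\le t}(1-\eta_l(\star)),\qquad\Gamma_t(i)=\prod_{l\le t}(1-\kappa\eta_l(i)).$$

**Bias.** The first recursion gives $V_\star-\mathbb E_sw_t(\star)=V_\star\Pi_t$. Targets are convex combinations of earlier iterates, so $V_\star-\mathbb E_su_t(\star)\ge V_\star\Pi_{t-1}$. Given $s_1,\dots,s_n$, the next states are independent of $u_t(\star)$. Unrolling the second recursion therefore yields
$$D(i):=-\mathbb E_s\hat w(i)\ge\gamma\theta\kappa V_\star\sum_ta_t\Gamma_t(i)\sum_{l\le t}\eta_l(i)\Pi_{l-1}. \tag{5}$$

**Variance.** Let $J$ be the set of indices $j$ for which $s_j$ is a start state. For $j\in J$, the coefficient of $\varepsilon_j$ in $\hat w(s_j)$ is
$$c_j=\kappa\sum_ta_t\sum_{l\le t}\eta_{lj}\prod_{l<m\le t}(1-\kappa\eta_m(s_j))\ge0 .$$
Telescoping gives
$$F(i):=\sum_{j:s_j=i}c_j=\sum_ta_t(1-\Gamma_t(i)). \tag{6}$$
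By Bessel's inequality,
$$\mathbb E_s\Delta(\hat w)\ge\frac{V_\star^2}4\Big(\sum_ta_t\Pi_t\Big)^2+\frac1{4d}\sum_iD(i)^2+\frac1{4d}\sum_{j\in J}c_j^2. \tag{7}$$

**The early updates.** Let $\tau$ be the first $t$ with $\sum_{l\le t}\sum_{j:s_j\ne o}\eta_{lj}\ge1/2$, and let $\tau=\infty$ if there is none. Then $\Pi_t\ge1/2$ for $t<\tau$. Put $\omega_j=\sum_{l\le\tau}\eta_{lj}$.

The set of non-idle indices determines $\tau$ and the $\omega_j$. Given this set, each of its members lies in $J$ independently with probability $1/2$. By symmetry, the event
$$\mathcal E=\Big\{\tau=\infty\ \text{ or }\ \sum_{j\in J}\omega_j\ge\tfrac14\Big\}$$
has probability at least $1/2$.

Now fix the type (idle, start or payoff) of every $s_j$ so that $\mathcal E$ holds, and write $\mathbb E'$ for expectation given these types. The states $(s_j)_{j\in J}$ remain independent and uniform on $\{1,\dots,d\}$. There are three cases.

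*Case 1: $\sum_{t<\tau}a_t\ge1/2$.* The first term of (7) is at least $V_\star^2/64$.

*Case 2: $\sum_{t<\tau}a_t<1/2$, and $\mathbb E'F(s_j)\le1/4$ for all $j\in J$.* Here $\tau$ is finite, and (6) gives $\sum_{t\ge\tau}a_t\Gamma_t(i)\ge1/2-F(i)$. Keeping only the terms $l\le\tau\le t$ in (5), we obtain
$$\mathbb E'\sum_iD(i)\ge\frac{\gamma\theta\kappa V_\star}2\sum_{j\in J}\omega_j\Big(\frac12-\mathbb E'F(s_j)\Big)\ge\frac{\gamma\theta\kappa V_\star}{32}.$$
By Cauchy–Schwarz and $\kappa=4dk$, the second term of (7) has expectation at least $(\gamma\theta V_\star k)^2/256$.

*Case 3: $\mathbb E'F(s_j)>1/4$ for some $j\in J$.* Let $F^-$ be the function (6) computed after setting $\eta_{tj}=0$ for all $t$. This change can only increase each $\Gamma_t(i)$ and each $c_l$ with $l\ne j$. Consequently
$$F^-\le F,\qquad F(s_j)\le c_j+F^-(s_j).$$
Moreover, $F^-$ is independent of $s_j$ under $\mathbb E'$. Therefore
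$$\frac14<\mathbb E'c_j+\frac1d\,\mathbb E'\sum_{l\in J}c_l\le\Big(1+\frac{\sqrt n}d\Big)\Big(\mathbb E'\sum_{l\in J}c_l^2\Big)^{1/2}.$$
Since $d\le\sqrt n$, the third term of (7) has expectation at least $d/(256n)$.

In every case $\mathbb E'\Delta(\hat w)\ge L/256$. Thus $\mathbb E\Delta(\hat w)\ge L/512$, which completes the proof. ∎

## A The proof of Theorem 4

All stepsizes in the theorem satisfy $\eta\le\eta_0/\sqrt n$. Assumption 1 gives $\operatorname{tr}[\Sigma(\Sigma+\lambda I)^{-1}]\lesssim\lambda^{-1/\alpha}$. For $\eta=\eta(q)$ and $\lambda=1/(\eta n)$,
$$\lambda^{2q}+\lambda^{-1/\alpha}/n\lesssim\psi_n(q). \tag{8}$$
Both averaging schemes satisfy $\sum_{t=0}^{n+1}|a_t-a_{t-1}|\le4/n$, where $a_{-1}=a_{n+1}=0$. Put
$$M=I-\eta A,\qquad G_j=\eta\sum_{t=j}^na_tM^{t-j}.$$

### A.1 Operator bounds

The operators $A$ and $\Sigma$ need not commute. Parts (a) and (b) below are discrete versions of standard estimates for sectorial forms (Kato, 1966).

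**Lemma 6.** *Let $A$ be any operator satisfying (1). For all $t\ge0$, $0\le j\le n$ and $v\in\mathcal H$,*
$$\text{(a) }\ \|M^tv\|_\Sigma\lesssim\frac{\|v\|}{\sqrt{\eta(t+1)}},\qquad\text{(b) }\ \|M^tv\|_\Sigma\lesssim\|v\|_\Sigma,\qquad\text{(c) }\ \|G_jv\|_\Sigma\lesssim\frac{\|v\|_{(\Sigma+\lambda I)^{-1}}}n .$$
*The same bounds hold for $M^*$ and $G_j^*$.*

*Proof.* Condition (1) also holds for $A^*$, which gives the last claim.

(a) Since $\|\Sigma\|\le1$, we have $\|Av\|\le2\|v\|_\Sigma$. With $\eta\le\eta_0$, this yields
$$\|Mv\|^2\le\|v\|^2-\eta(1-\gamma)\|v\|_\Sigma^2 .$$
Thus $\|M\|\le1$ and $\eta\sum_l\|M^lv\|_\Sigma^2\lesssim\|v\|^2$, and likewise for $M^*$. By (1) and Cauchy–Schwarz,
$$(t+1)\langle u,AM^tv\rangle=\sum_{l=0}^t\langle M^{*l}u,AM^{t-l}v\rangle\lesssim\|u\|\|v\|/\eta .$$
Take $u=M^tv$ and use (1) again.

(b) For $\nu>0$, condition (1) shows that $A+\nu I$ is invertible and
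$$(1-\gamma)\|z\|_{\Sigma+\nu I}^2\le\langle z,(A+\nu I)z\rangle. \tag{9}$$
For $t\ge1$, take $\nu=1/(\eta t)$ and $z=(A+\nu I)^{-1}Av$. Then (9) and (1) give $\|z\|_\Sigma+\sqrt\nu\|z\|\lesssim\|v\|_\Sigma$. Since $A(v-z)=\nu z$,
$$M^tv=(v-z)+M^tz-\eta\nu\sum_{l<t}M^lz .$$
By (a), the last two terms have $\Sigma$-norm $\lesssim\sqrt\nu\|z\|$.

(c) Let $z=(A+\lambda I)^{-1}v$. By (9), $\|z\|_\Sigma\lesssim\|v\|_{(\Sigma+\lambda I)^{-1}}$. Also,
$$G_jv=\sum_{t=j}^na_t\big(M^{t-j}-M^{t-j+1}\big)z+\frac1n\sum_{t=j}^na_tM^{t-j}z .$$
After summation by parts, this is a combination of vectors $M^lz$ whose coefficients have absolute sum at most $5/n$. Apply (b). ∎

**Lemma 7.** *Let $N=I-\eta T$. Under Assumption 3, $\|N^t\Sigma^q\|\lesssim(1+\eta t)^{-q}$ for $0\le q\le1+\rho$.*

*Proof.* Write $t=t_1+t_2$ with $|t_1-t_2|\le1$, and put $\nu=(1+\eta t)^{-1}$. We have $N\Sigma^{1/2}=\Sigma^{1/2}M$, and $\Sigma^{1/2}$ has dense range. Hence Lemma 6(b) gives $\|N^t\|\lesssim1$. Together with Lemma 6(a) and the identity
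$$N^t\Sigma=(\Sigma^{1/2}M^{t_1})(\Sigma^{1/2}M^{*t_2})^*,$$
this gives $\|N^t(\Sigma+\nu I)\|\lesssim\nu$. The case $q\le1$ follows from $\|(\Sigma+\nu I)^{-1}\Sigma^q\|\le\nu^{q-1}$.

For $1<q\le1+\rho$, let $B=I-\gamma Q$. From $B^{-1}=I+\gamma QB^{-1}$ we get $B^{-1}\Sigma^{q-1}=\Sigma^{q-1}W$, where
$$W=I+\gamma\Sigma^{1+\rho-q}Q^\circ B^{-1}\Sigma^{q-1},\qquad\|W\|\le\frac1{1-\gamma}.$$
So $\Sigma^q=T\Sigma^{q-1}W$. Since $T=\Sigma B$ commutes with $N$,
$$N^t\Sigma^q=(N^{t_1}\Sigma)\,B\,(N^{t_2}\Sigma^{q-1})\,W .$$
Induction on $\lceil q\rceil$ finishes the proof. ∎

### A.2 Averaged TD

The errors $e_t=w_t-w^*$ of (2) satisfy $e_t=Me_{t-1}+\eta\xi_t$ for martingale differences $\xi_t$. For a fixed $w=w^*+e$,
$$g_t(w,w)=\big(\varepsilon_t-\langle x_t-\gamma x_t',e\rangle\big)x_t,\qquad\mathbb E\|g_t(w,w)\|^2\le2+8\|e\|_\Sigma^2 .$$
By (1) and $\eta\le\eta_0$, it follows that $\mathbb E\|e_t\|^2\le\mathbb E\|e_{t-1}\|^2+2\eta^2$. Hence $\mathbb E\|e_t\|^2\le2$ for $t\le n$, and
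$$\mathbb E[\xi_t\otimes\xi_t]\preccurlyeq\big(2+8\,\mathbb E\|e_{t-1}\|^2\big)\Sigma\preccurlyeq18\,\Sigma .$$

Either average $\bar w$ satisfies $\bar w-w^*=-\eta^{-1}G_0w^*+\sum_{j=1}^nG_j\xi_j$. Since $r\ge1$, we have $\|w^*\|_{(\Sigma+\lambda I)^{-1}}\le1$. Applying Lemma 6(c) to $G_0$ and to each $G_j^*$ gives
$$\|\mathbb E\bar w-w^*\|_\Sigma\lesssim\lambda,\qquad\operatorname{Cov}(\bar w)\preccurlyeq\frac Cn(\Sigma+\lambda I)^{-1}. \tag{10}$$
Thus $\mathbb E\Delta(\bar w)\lesssim\lambda^2+\lambda^{-1/\alpha}/n$, and (8) proves part 1.

For the tail average,
$$\Sigma^{1/2}(\mathbb E\bar w-w^*)=-\sum_{t\ge n/2}a_tN^t\Sigma^rw^\circ .$$
By Lemma 7, this has norm $\lesssim\lambda^q$ for $q=\min\{r,1+\rho\}$. The covariance bound in (10) and inequality (8) prove part 2.

### A.3 One reset

Let $\zeta=\Sigma^{1/2}(u-w^*)$. In the first run, $\lambda=1/(\eta_0\sqrt n)$. Thus (10), $\operatorname{tr}\Sigma\le1$ and the bound on $\mathbb E\|e_t\|^2$ give
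$$\mathbb E[\zeta\otimes\zeta]\preccurlyeq\frac CnI,\qquad\mathbb E\|\zeta\|^2\lesssim n^{-1/2},\qquad\mathbb E\|u-w^*\|^2\le2. \tag{11}$$

From now on $\eta$, $\lambda$ and $e_t$ refer to the second run. Its update direction is $(\varepsilon+\gamma\langle x',u-w^*\rangle-\langle x,e_{t-1}\rangle)x$, so
$$e_t=(I-\eta\Sigma)e_{t-1}+\eta\gamma\Sigma^{1/2}Q\zeta+\eta\xi_t$$
for martingale differences $\xi_t$. Given the past, and writing $e=e_{t-1}$, the expected value of $\|e_t\|^2-\|e\|^2$ is at most
$$-2\eta\|e\|_\Sigma^2+2\eta\|e\|_\Sigma\|\zeta\|+3\eta^2\big(1+\|\zeta\|^2+\|e\|_\Sigma^2\big)\le2\eta\|\zeta\|^2+3\eta^2 .$$
By (11) and $\eta\le n^{-1/2}$, we get $\mathbb E\|e_t\|^2\lesssim1$ for $t\le n$. Therefore
$$\mathbb E[\xi_t\otimes\xi_t]\preccurlyeq3\big(1+\mathbb E\|u-w^*\|^2+\mathbb E\|e_{t-1}\|^2\big)\Sigma\preccurlyeq C\Sigma .$$

Let $R(z)=\sum_ta_t(1-\eta z)^t$, and define $G_j$ with $\Sigma$ in place of $A$. The tail average satisfies
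$$\Sigma^{1/2}(\bar w-w^*)=-R(\Sigma)\Sigma^rw^\circ+\gamma(I-R(\Sigma))Q\zeta+\Sigma^{1/2}\sum_jG_j\xi_j .$$
On $[0,1]$ we have $0\le R(z)\le e^{-z/(2\lambda)}$ and $0\le1-R(z)\le\min\{1,z/\lambda\}$. So the first term has norm $\lesssim\lambda^r$. By (11), the second has mean square at most
$$\frac Cn\|I-R(\Sigma)\|_{\rm HS}^2\lesssim\frac{\lambda^{-1/\alpha}}n .$$
The third has mean square $\lesssim\lambda^{-1/\alpha}/n$ by Lemma 6(c), as in (10). Now (8) proves part 3. ∎

## B The proof of Proposition 5

Let $\mu$ be uniform on $[0,2\pi)$. The features have coordinates $\sqrt{2k_j}\cos js$ and $\sqrt{2k_j}\sin js$ for $j\ge1$, where $k_j=c_0j^{-\alpha}$. For small $c_0$, we have $\|\phi\|\le1$ and the eigenvalue condition holds. Let $f_j$ be the coordinate vector of $\cos js$, and let $f_0$ be that of $\sin s$.

We use a theorem of Paley and Zygmund (Zygmund, 1959, Chapter V, §8). If $\sum_jh_j^2\log^{1+\delta}j<\infty$ for some $\delta>0$, then $\sum_j\pm h_j\cos js$ converges uniformly for almost every choice of signs. We can therefore choose signs so that
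$$h(s)=\sum_{j\ge2}h_j\cos js,\qquad h_j=\pm j^{-1/2-\alpha\rho}(\log j)^{-2},$$
is bounded. Take the transition density, relative to $\mu$, to be
$$1+2\beta\sin s\,\cos s'+2\beta\,h(s)\sin s' .$$
It integrates to one in each variable, so $\mu$ is stationary. We have $Qf_1=\beta f_0$ and $Qf_0=\beta\sum_{j\ge2}h_jf_j$, and $Q$ vanishes on all other coordinate vectors. Since $\sum_jj^{2\alpha\rho}h_j^2<\infty$, a small enough $\beta>0$ ensures both Assumption 3 and a density of at least $1/2$.

Let $w^*=k_1^{r-1/2}f_1$ and use the rewards (3). The value function is proportional to $\cos s$, and the mean reward is proportional to $\cos s-\gamma\beta\sin s$.

The operator $T$ acts by
$$Tf_1=k_1f_1-\gamma\beta k_1f_0,\qquad Tf_0=k_1f_0-\gamma\beta\sum_{j\ge2}k_jh_jf_j,\qquad Tf_j=k_jf_j\quad(j\ge2).$$
Induction on monomials gives, for any polynomial $R$,
$$R(T)f_1=R(k_1)f_1-\gamma\beta k_1R'(k_1)f_0+\gamma^2\beta^2k_1\sum_{j\ge2}k_jh_j\,R[k_1,k_1,k_j]\,f_j .$$
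Also, $\Sigma^{1/2}R(A)w^*=k_1^rR(T)f_1$.

Put $m_j=\min\{k_j^2h_j^2,\,1/n\}$, and note that $\sum_jm_j\lesssim1$. Proposition 1, applied to $(f_j)_{j\ge2}$, yields
$$\mathbb E\Delta(\hat w)\gtrsim\sum_{j\ge2}m_j\Big(R(k_1)^2+R'(k_1)^2+R[k_1,k_1,k_j]^2+(1-R(k_j))^2\Big).$$
Each bracket is at least $1/4$, because Newton's interpolation formula gives
$$1=R(k_1)+(k_j-k_1)R'(k_1)+(k_j-k_1)^2R[k_1,k_1,k_j]+(1-R(k_j)).$$

Finally, $m_j=1/n$ whenever $2\le j\le c\,(n/\log^4n)^{1/(2\alpha(1+\rho)+1)}$. Hence $\sum_jm_j\gtrsim\psi_n(1+\rho)/\log^2n$ for large $n$. The finitely many remaining values of $n$ are absorbed into the constant, since $m_2>0$. ∎
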